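# Multilayer random dot product graphs in high dimensions: A logarithmic Specht theorem and online change point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multilayer random dot product graph with unlabelled nodes, the weight matrices are defined only up to a common change of basis, and cycle counts estimate the traces of their products. By Specht's theorem these traces determine a tuple of $d\times d$ symmetric matrices up to rotation, but products of length $d$ can be needed. We prove that length $\epsilon^{-O(1)}\log d$ determines any tuple of symmetric contractions up to error $\epsilon$, measured in the normalized Frobenius norm and averaged over layers. The bound does not depend on the number of layers. With two or more layers, length of order $\epsilon^{-2}\log d$ is necessary for fixed small $\epsilon$ and large $d$.

We apply this to changes that move the centred and normalized weight matrices by a fixed small fraction of their spectral norm, when that norm is at least $1/(2d)$. With two or more layers, order $\log d$ nodes are necessary and sufficient to detect all such changes, given a long enough pre-change sample. Between a large multiple of $\log d$ and $d^{1-\beta}$ nodes, for fixed $\beta>0$, the worst-case delay is $d^{\Theta(\log d)}$ up to a logarithmic factor. With one layer, boundedly many nodes and a polynomial delay suffice.

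## 1 Introduction

A multilayer network records several types of relationship among the same individuals. In the multilayer random dot product graph (MRDPG) of Jones and Rubin-Delanchy (2020), each node has a latent position in $\mathbb R^d$ and each of the $L$ layers has a $d\times d$ weight matrix. The weight matrices describe how the layers use the latent space, and how they relate to one another.

Wang et al. (2023) introduced online change point detection for MRDPGs. In their most general setting, the latent positions are redrawn at every time point, so nodes cannot be matched across time, and $d$ may diverge. They measure a change through the distribution of the $L$ edge probabilities of one pair of nodes. Their guarantee requires a condition on the jump size that can hold only if the expected edge density of some layer changes.

This leaves a basic question open. Suppose the weight matrices change in a way that no change of basis can undo. How large must the networks be for the change to be visible at all, and how long does it take to detect?

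For one layer, the weight matrix is described by its eigenvalues. A bounded number of moments approximates their distribution, however large $d$ is. For several layers, the matrices need not commute, and there is no joint spectrum to appeal to. The question becomes one of matrix analysis: how well do the traces of short products determine a tuple of matrices? We show that the required length is logarithmic in $d$, and then derive the consequences for change point detection.

### 1.1 Related literature

**Unlabelled networks.** Tang et al. (2017) studied two-sample testing, and Madrid Padilla et al. (2022) studied offline change point localization, for single-layer random dot product graphs with random positions. Subgraph counts are a standard label-free tool (Bickel et al., 2011). Chen et al. (2026) and Dan (2026) examine the cost of losing the node correspondence. Our concern is the joint structure of several layers when the latent dimension may exceed the number of nodes.

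**Traces of words.** Specht (1940) proved that the traces of all words in $Z$ and $Z^*$ determine a matrix $Z$ up to unitary similarity. Pearcy (1962) treated the real case and showed that length $2d^2$ suffices. The bound of Shitov (2019) on the lengths of matrix algebras reduces this to $O(d\log d)$. See Gerasimova et al. (2013) for tuples. These results are exact. For one symmetric matrix, Kong and Valiant (2017) give an approximate version that does not depend on $d$.

**Non-commutative transport.** Biane and Voiculescu (2001) introduced a Wasserstein distance for non-commuting variables. Convergence of moments does not imply convergence in this distance (Gangbo et al., 2022). More generally, moments determine a tuple up to approximate conjugacy only under an amenability condition (Connes, 1976; Jung, 2007). Newman and Sohler (2013) prove a counterpart for hyperfinite graphs. We make no amenability assumption and instead let the word length grow with $d$.

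### 1.2 List of contributions

Firstly, we prove an approximate Specht theorem for words of logarithmic length (Theorem 1). It applies to all tuples of self-adjoint contractions and tolerates exponentially small errors in the traces. Theorem 3 shows that the order $\log d$ is necessary as soon as $L\ge2$.

Secondly, we compare the distance between two such tuples with a semidefinite relaxation. The distance is at most a fixed power of its relaxation, with constants free of $d$ and $L$ (Theorem 2). For the relaxation, we find the exact order of the worst-case error left by words of length $k$. It is $(\log d)/k$ when $L\ge 2$ and $\log d\le k\le\sqrt d$.

Lastly, for weight changes of fixed small relative size, we determine the order of the number of nodes needed for online detection. When the networks are polynomially smaller than $d$ and the normalized weights have spectral norm at least $1/(2d)$, we also determine the order of the logarithm of the delay (Theorems 4 and 5).

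The optimal exponent of the accuracy $\epsilon$ in the word length is not determined. We show that it is finite and, for real matrices, at least $2$.

### 1.3 Notation and organization of the paper

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. For a $d\times d$ matrix $S$, let $\mathrm{tr}_d S=d^{-1}\mathrm{tr}\,S$ and $\|S\|_2=d^{-1/2}\|S\|_{\mathrm F}$. The matrix units are $E_{ab}$. Throughout, $d\ge2$, and $C,c>0$ are absolute constants that may change from line to line.

Section 2 presents the model and the matrix theorems. Section 3 treats online detection. The proofs are in the Appendices.

### 1.4 Words and distances between matrix tuples

A *contraction tuple* $A=(A_1,\dots,A_L)$ consists of real symmetric $d\times d$ matrices with $\|A_l\|\le1$. A *word* of length $|w|=j$ is a sequence $w=(l_1,\dots,l_j)$ of layers, and $w(A)=A_{l_1}\cdots A_{l_j}$.

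**Definition 1** (Distance). For symmetric tuples $A,B$ and a $d\times d$ matrix $S$, let
$$\mathcal D(S)=\Big\{\frac1L\sum_{l=1}^L\|A_lS-SB_l\|_2^2\Big\}^{1/2},\qquad \mathrm{dist}(A,B)=\min_{O\text{ orthogonal}}\mathcal D(O).$$

**Definition 2** (Relaxed distance). A *coupling* is a finite family $(R_i)$ of $d\times d$ matrices with $\sum_iR_iR_i^*=\sum_iR_i^*R_i=I$. Let
$$\mathrm{dist}_{\rm c}(A,B)^2=\min_{\text{couplings}}\sum_i\mathcal D(R_i)^2 .$$

This is a semidefinite program in the matrix $\sum_i\mathrm{vec}(R_i)\mathrm{vec}(R_i)^*$. Couplings of this kind are used in quantum optimal transport (De Palma and Trevisan, 2021). A single orthogonal matrix is a coupling, so $\mathrm{dist}_{\rm c}\le\mathrm{dist}$. For contraction tuples, $\mathcal D$ is a seminorm with $\mathcal D(S)\le2\|S\|_2$.

## 2 Multilayer random dot product graphs and their weight matrices

### 2.1 Model description

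**Definition 3** (MRDPG with random latent positions). Let $\mathcal F$ be a distribution on $\mathbb R^d$ with finite covariance matrix $\Gamma$. Let $W_1,\dots,W_L$ be symmetric matrices with $x^\top W_ly\in[0,1]$ on the support of $\mathcal F$. Draw $X_1,\dots,X_n$ independently from $\mathcal F$. Given these, the adjacency tensor has independent entries
$$\mathbf Y_{i,j,l}=\mathbf Y_{j,i,l}\sim\mathrm{Bernoulli}(X_i^\top W_lX_j),\qquad i\le j .$$
The *normalized weights* are $K_l=\Gamma^{1/2}W_l\Gamma^{1/2}$.

The model is unchanged if $X_i$ and $W_l$ are replaced by $MX_i$ and $M^{-\top}W_lM^{-1}$. By the polar decomposition of $M\Gamma^{1/2}$, this conjugates all the $K_l$ by one orthogonal matrix. Hence $\mathrm{dist}$ compares normalized weights without reference to a parametrization.

Using the covariance removes the mean direction, which would otherwise dominate the spectral norm. In a stochastic block model with $d$ equally likely communities, $K_l$ is the doubly centred connectivity matrix divided by $d$. If each community stands out from the background in boundedly many of its connections, $\|K_l\|$ is of order at most $1/d$.

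Traces of words can be read from the network. For $w=(l_1,\dots,l_j)$ with $3\le j\le n/2$, let
$$Z_w=\prod_{a=1}^j\frac{\mathbf Y_{2a-1,2a+1,l_a}-\mathbf Y_{2a-1,2a+2,l_a}-\mathbf Y_{2a,2a+1,l_a}+\mathbf Y_{2a,2a+2,l_a}}2\in[-1,1],$$
with node indices taken modulo $2j$. The factors use disjoint sets of node pairs. The vectors $\xi_a=(X_{2a-1}-X_{2a})/\sqrt2$ are independent with second moment $\Gamma$. Therefore
$$\mathbb EZ_w=\mathbb E\prod_{a=1}^j\xi_a^\top W_{l_a}\xi_{a+1}=\mathrm{tr}\,w(K).\tag{1}$$
We also have $\|K_l\|_{\mathrm F}^2=\mathbb E(\xi_1^\top W_l\xi_2)^2\le1$.

### 2.2 Identification from short words

**Theorem 1.** Let $A,B$ be contraction tuples and $k\ge1$ an integer. Suppose that
$$|\mathrm{tr}_d\,w(A)-\mathrm{tr}_d\,w(B)|\le e^{-k}\quad\text{for all words with }|w|\le k.\tag{2}$$
Then
$$\text{(i)}\ \ \mathrm{dist}_{\rm c}(A,B)\le C\,\frac{\log(dk)}k,\qquad\quad\text{(ii)}\ \ \mathrm{dist}(A,B)\le C\Big\{\frac{\log(dk)}k\Big\}^{c}.$$
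In particular, for $\epsilon\in(0,1]$, the choice $k=\lceil(C/\epsilon)^C\log d\rceil$ gives $\mathrm{dist}(A,B)<\epsilon$.

For fixed $\epsilon$, the traces are needed only to a precision that is polynomial in $1/d$. Part (ii) follows from part (i) and the next result.

**Theorem 2.** All contraction tuples satisfy $\mathrm{dist}(A,B)\le C\,\mathrm{dist}_{\rm c}(A,B)^c$.

Thus a semidefinite program approximates the distance up to a fixed power, uniformly in $d$ and $L$. Theorem 2 also allows one to cancel multiplicities. If the direct sums of $N$ copies of $A$ and of $B$ are within distance $\epsilon$, then $A$ and $B$ are within $C\epsilon^c$, whatever $N$ is. Indeed, the $d\times d$ blocks of the aligning matrix, divided by $\sqrt N$, form a coupling.

**Remark 1.** Theorems 1 and 2 hold, with the same proofs, for complex Hermitian tuples and unitary matrices. Taking the Hermitian and skew-Hermitian parts of a complex contraction gives the setting of Specht's original theorem.

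**Theorem 3.** Let $L\ge2$, $d\ge C$ and $1\le k\le\sqrt d$. There are contraction tuples $A,B$ whose traces agree exactly on all words of length at most $k$, with
$$\mathrm{dist}_{\rm c}(A,B)\ge c\min\Big\{1,\frac{\log d}k\Big\}\quad\text{and}\quad\mathrm{dist}(A,B)\ge c\min\Big\{1,\frac{\log d}k\Big\}^{1/2}.$$

### 2.3 Comparisons with the existing literature

Exact identification can require length $d$. For example, the adjacency matrices of a $d$-cycle with and without one negative edge agree on all shorter words. Theorem 1 shows that allowing a fixed error reduces the length exponentially.

For $L=1$, no dependence on $d$ is needed. By Kong and Valiant (2017, Proposition 1), two distributions on $[-1,1]$ whose first $j$ moments are within $\delta$ have Wasserstein-1 distance at most $C/j+C3^j\sqrt j\,\delta$. Taking $j=\lceil k/2\rceil$ and matching the eigenvalues in order, (2) gives
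$$\mathrm{dist}(A,B)\le Ck^{-1/2}\qquad(L=1).\tag{3}$$
By Theorem 3, the factor $\log d$ appears with the second layer.

The proof of Theorem 1(i) adapts two tools from random walks on groups. These are the Chebyshev argument of Carne (1985) and the entropy increment argument of Kaimanovich and Vershik (1983). As in Connes (1976), we work with the square root of an almost invariant density matrix.

For Theorem 2, it is natural to take a random linear combination of the $R_i$ and then its polar factor. Rounding of this type gives constant-factor guarantees for the corresponding maximization problem (Naor et al., 2014), which does not make the distance small. The obstacle is that the combination may have a large kernel. For instance, the three matrices $(E_{ab}-E_{ba})/\sqrt2$ in dimension three form a coupling (Landau and Streater, 1993), yet all their linear combinations are singular. We shrink the kernel repeatedly, using a matrix version of the alternating paths of matching theory.

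## 3 Online change point analysis with random latent positions

### 3.1 A dynamic framework

We observe independent adjacency tensors $\mathbf Y(1),\mathbf Y(2),\dots$, each following Definition 3 with fresh latent positions.

**Assumption 1** (No change point). All tensors have parameters $(\mathcal F,W)$. The law of the sequence is $\mathbb P_\infty$.

**Assumption 2** (One change point). The parameters are $(\mathcal F,W)$ for $t\le\Delta$ and $(\mathcal F',W')$ for $t>\Delta$. Their normalized weights satisfy $\mathrm{dist}(K,K')>0$. The law of the sequence is $\mathbb P_\Delta$. The scale and the jump size are
$$\lambda=\max_l\max\{\|K_l\|,\|K_l'\|\}\in(0,1],\qquad\kappa=\mathrm{dist}(K,K')/\lambda\in(0,2].$$

The jump size is relative to the spectral norm, so a change confined to $o(d)$ latent directions has $\kappa=o(1)$. On the other hand, the change need not affect the edge densities, or the distribution of the edge probabilities of a pair of nodes.

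### 3.2 Online change point detection

For $1\le s<t$ and a word $w$, define the scan statistic and threshold
$$\widehat D_{s,t}(w)=\Big|\frac1s\sum_{u=1}^sZ_w(u)-\frac1{t-s}\sum_{u=s+1}^tZ_w(u)\Big|,$$
$$\tau_{s,t}(w)=\sqrt{2\log\{(2L)^{|w|}t^3/\alpha\}}\,\Big(\frac1{\sqrt s}+\frac1{\sqrt{t-s}}\Big).$$

**Algorithm 1.** The input is a tolerance $\alpha\in(0,1)$. The output $\widehat\Delta$ is the first time $t$ at which $\widehat D_{s,t}(w)>\tau_{s,t}(w)$ for some $s<t$ and some word with $3\le|w|\le n/2$.

The algorithm does not use $d$, $\lambda$ or $\kappa$.

### 3.3 Theoretical analysis

**Theorem 4.** (i) Under Assumption 1, $\mathbb P_\infty\{\widehat\Delta<\infty\}\le\alpha$.

(ii) Under Assumption 2, let
$$k=\lceil(C/\kappa)^C\log d\rceil,\qquad D=\lceil(8/\lambda)^{2k}\log(2L\Delta/\alpha)\rceil .$$
If $n\ge2k$ and $\Delta\ge D$, then $\mathbb P_\Delta\{\Delta<\widehat\Delta\le\Delta+D\}\ge1-\alpha$. When $L=1$, the same holds with $k=\lceil(C/\kappa)^C\rceil$.

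The proof uses only words of length at most $k$. For fixed $L$ and $\kappa$, their number is polynomial in $d$.

**Theorem 5.** Fix $\beta\in(0,1)$ and $\kappa_0\in(0,c]$. Let $L\ge2$, and let $d$ be large enough in terms of $\beta$ and $\kappa_0$. There are two stochastic block models $(\mathcal F,W)$ and $(\mathcal F,W')$, with $\kappa\ge\kappa_0$ and $\lambda\ge1/(2d)$, for which the following holds. Every stopping time with $\mathbb P_\infty\{\widehat\Delta<\infty\}\le\alpha$ satisfies, for all $\Delta,D\ge1$,

(i) $\mathbb P_\Delta\{\widehat\Delta<\infty\}\le\alpha$, if $n\le c\kappa_0^{-2}\log d$;

(ii) $\mathbb P_\Delta\{\widehat\Delta\le\Delta+D\}\le\alpha+D\exp(-c\beta\kappa_0^{-2}\log^2d)$, if $n\le d^{1-\beta}$.

**The network size.** Fix a small $\kappa_0$ and consider all changes with $\kappa\ge\kappa_0$ and $\lambda\ge1/(2d)$. For $L\ge2$, the number of nodes needed to detect all of them is of order $\log d$. For $L=1$, it is bounded.

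**The detection delay.** For the same class with $L\ge2$, let $n$ lie between a large multiple of $\log d$ and $d^{1-\beta}$, and let $\Delta$ be as in Theorem 4. The worst-case delay is then $\exp\{\Theta(\log^2d)\}$, up to the factor $\log(2L\Delta/\alpha)$. The lower bound holds even when both models are known. For $L=1$, the delay is polynomial in $d$. In particular, the linear dependence on $d$ that Wang et al. (2023) obtain for their class of changes cannot extend to general changes of the weights.

**One pair of nodes is not enough.** In the two models of Theorem 5, the vector $(X_1^\top W_lX_2)_{l\le L}$ has the same distribution. By Theorem 4, the network distributions differ for large $n$. So this vector does not determine the distribution of an MRDPG, contrary to a remark in Section 4.1 of Wang et al. (2023).

## 4 Conclusions

Traces of words of length of order $\log d$ determine a tuple of symmetric contractions to any fixed accuracy, and this order is optimal for two or more matrices. For unlabelled MRDPGs, it is also the order of the number of nodes needed to see every weight change of a fixed small relative size.

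Several questions remain. Our exponent in Theorem 2 is small, and we do not know whether $1/2$ is admissible. If it is, the second bound of Theorem 3 is sharp. We also do not know whether Theorem 1 has an analogue in the spectral norm. On the statistical side, Theorem 4 makes no use of nodes beyond the first $2k$, and the optimal delay for $n\ge d$ is open.

## References

Bekka, B., de la Harpe, P. and Valette, A. (2008). *Kazhdan's Property (T)*. Cambridge University Press.

Biane, P. and Voiculescu, D. (2001). A free probability analogue of the Wasserstein metric on the trace-state space. *Geom. Funct. Anal.* 11.

Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.

Carne, T. K. (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* 109.

Chen, T. et al. (2026). Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072.

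Connes, A. (1976). Classification of injective factors. *Ann. of Math.* 104.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

De Palma, G. and Trevisan, D. (2021). Quantum optimal transport with quantum channels. *Ann. Henri Poincaré* 22.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12.

Gangbo, W., Jekel, D., Nam, K. and Shlyakhtenko, D. (2022). Duality for optimal couplings in free probability. *Comm. Math. Phys.* 396.

Gerasimova, T., Horn, R. and Sergeichuk, V. (2013). Simultaneous unitary equivalences. *Linear Algebra Appl.* 438.

Jones, A. and Rubin-Delanchy, P. (2020). The multilayer random dot product graph. arXiv:2007.10455.

Jung, K. (2007). Amenability, tubularity, and embeddings into $\mathcal R^\omega$. *Math. Ann.* 338.

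Kaimanovich, V. and Vershik, A. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Landau, L. and Streater, R. (1993). On Birkhoff's theorem for doubly stochastic completely positive maps of matrix algebras. *Linear Algebra Appl.* 193.

Madrid Padilla, O. H., Yu, Y. and Priebe, C. (2022). Change point localization in dependent dynamic nonparametric random dot product graphs. *J. Mach. Learn. Res.* 23.

Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182.

Naor, A., Regev, O. and Vidick, T. (2014). Efficient rounding for the noncommutative Grothendieck inequality. *Theory Comput.* 10.

Newman, I. and Sohler, C. (2013). Every property of hyperfinite graphs is testable. *SIAM J. Comput.* 42.

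Pearcy, C. (1962). A complete set of unitary invariants for operators generating finite $W^*$-algebras of type I. *Pacific J. Math.* 12.

Powers, R. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.

Shitov, Y. (2019). An improved bound for the lengths of matrix algebras. *Algebra Number Theory* 13.

Specht, W. (1940). Zur Theorie der Matrizen II. *Jahresber. Deutsch. Math.-Verein.* 50.

Tang, M., Athreya, A., Sussman, D., Lyzinski, V. and Priebe, C. (2017). A nonparametric two-sample hypothesis testing problem for random graphs. *Bernoulli* 23.

Wang, F., Li, W., Madrid Padilla, O. H., Yu, Y. and Rinaldo, A. (2023). Multilayer random dot product graphs: Estimation and online change point detection. arXiv:2306.15286.

# Appendices

Appendices A, B and C prove Theorem 1(i), Theorem 2 and Theorem 3, and are independent of one another. Appendix D proves Theorems 4 and 5.

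## A Proof of Theorem 1(i)

### A.1 Auxiliary results

**Lemma 6.** Let $(u,v)$ be a random pair of vectors in $\mathbb C^N$ taking finitely many values, and let $(u',v')$ be an independent copy. There is a unitary $\Omega$ with
$$\mathbb E|u-\Omega v|^2\le\big\{2N\,\mathbb E|u^*u'-v^*v'|^2\big\}^{1/2}.$$

*Proof.* Let the values $(u_i,v_i)$ have probabilities $p_i$. Let $\Phi$ and $\Psi$ have columns $p_i^{1/2}u_i$ and $p_i^{1/2}v_i$, and put $G=\Phi^*\Phi$ and $G'=\Psi^*\Psi$. Then
$$\min_\Omega\|\Phi-\Omega\Psi\|_{\mathrm F}^2=\mathrm{tr}\,G+\mathrm{tr}\,G'-2\|\Psi\Phi^*\|_1 .$$
By polar decomposition, $\|\Psi\Phi^*\|_1=\|G'^{1/2}G^{1/2}\|_1\ge\mathrm{tr}(G'^{1/2}G^{1/2})$. So the minimum is at most $\|G^{1/2}-G'^{1/2}\|_{\mathrm F}^2$. This is at most $\|G-G'\|_1$ by the inequality of Powers and Størmer (1970). Finally, $G-G'$ has rank at most $2N$ and squared Frobenius norm $\mathbb E|u^*u'-v^*v'|^2$. ∎

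A density matrix is a positive semidefinite matrix $\rho$ of trace one. Its entropy is $H(\rho)=-\mathrm{tr}(\rho\log\rho)$.

**Lemma 7.** Let $\rho$ be a random density matrix taking finitely many values, with mean $\bar\rho$. Then
$$\mathbb E\|\rho^{1/2}-\bar\rho^{1/2}\|_{\mathrm F}^2\le H(\bar\rho)-\mathbb EH(\rho).$$

*Proof.* The right side equals $\mathbb E\,\mathrm{tr}\{\rho(\log\rho-\log\bar\rho)\}$. Let $(p_i,x_i)$ and $(q_j,y_j)$ be the eigenpairs of $\rho$ and $\bar\rho$. Jensen's inequality gives
$$\sum_{i,j}p_i|x_i^*y_j|^2\log\frac{p_i}{q_j}\ge-2\log\mathrm{tr}(\rho^{1/2}\bar\rho^{1/2})\ge2-2\,\mathrm{tr}(\rho^{1/2}\bar\rho^{1/2}).$$
The last expression is $\|\rho^{1/2}-\bar\rho^{1/2}\|_{\mathrm F}^2$. ∎

### A.2 Proof of Theorem 1(i)

Let $\Lambda=\log(dk)$. Since $\mathrm{dist}_{\rm c}\le2$, we may assume that $k\ge C_0\Lambda$ for a large constant $C_0$.

**Step 1: passing to unitary matrices.** Put $U_l=e^{\mathrm iA_l}$ and $V_l=e^{\mathrm iB_l}$. They define representations $U(\cdot)$ and $V(\cdot)$ of the free group with generators $\gamma_1,\dots,\gamma_L$.

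Let $r=\lfloor k/8\rfloor$, and let $\omega$ be a product of at most $r$ generators and inverses. Expand the exponentials. The coefficients of the words of length $j$ have total absolute value at most $r^j/j!$. By (2),
$$|\mathrm{tr}_dU(\omega)-\mathrm{tr}_dV(\omega)|\le e^{r-k}+2\sum_{j>k}\frac{r^j}{j!}\le3e^{er-k}.\tag{4}$$

**Step 2: long random words.** Let $g_1,g_2,\dots$ be independent. Each is the identity with probability $1/2$, and equals each $\gamma_l^{\pm1}$ with probability $1/(4L)$. Put $\omega_s=g_s\cdots g_1$ and
$$\psi(s)=\mathbb E|\mathrm{tr}_dU(\omega_s)-\mathrm{tr}_dV(\omega_s)|^2 .$$
The matrix $P_{UV}=\mathbb E\,U(g_1)\otimes\overline{V(g_1)}$ is a Hermitian contraction, and
$$\mathbb E\big[\mathrm{tr}_dU(\omega_s)\,\overline{\mathrm{tr}_dV(\omega_s)}\big]=d^{-2}\,\mathrm{tr}\,P_{UV}^s .$$
The same holds for the pairs $(U,U)$ and $(V,V)$. Hence $\psi(s)=\int x^s\,\nu(\mathrm dx)$ for a signed measure $\nu$ on $[-1,1]$ of total variation at most $4$.

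Let $\mathsf T_j$ be the Chebyshev polynomials, and let $\Sigma_s$ be a sum of $s$ independent uniform signs. The identity $\cos^s\theta=\mathbb E\cos(\Sigma_s\theta)$ says that $x^s=\mathbb E\,\mathsf T_{|\Sigma_s|}(x)$.

The coefficients of $\mathsf T_j$ have total absolute value at most $3^j$. So for $j\le r$, (4) gives
$$\Big|\int\mathsf T_j\,\mathrm d\nu\Big|\le9\cdot3^re^{2er-2k}\le9e^{-k}.$$
For $j>r$ the integral is at most $4$ in absolute value. Hoeffding's inequality now yields $\psi(s)\le9e^{-k}+8e^{-r^2/(2s)}$. With $t_0=\lfloor r^2/(80\Lambda)\rfloor\ge1$, we obtain
$$\psi(s)\le17(dk)^{-20}\qquad\text{for all }s\le2t_0.\tag{5}$$

**Step 3: an almost invariant density matrix.** Define unit vectors in $\mathbb C^d\otimes\mathbb C^d$ by
$$u(\omega)=d^{-1/2}\sum_{a=1}^dU(\omega)e_a\otimes e_a,$$
and define $v(\omega)$ from $V$ in the same way. Write $\mathbf U_l=U_l\otimes I$ and $\mathbf V_l=V_l\otimes I$. Let
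$$M_s=\mathbb E\,u(\omega_s)u(\omega_s)^*,\qquad M_s'=\mathbb E\,v(\omega_s)v(\omega_s)^* .$$
Let $\mathrm{Tr}_2$ be the partial trace over the second factor. Unitarity gives $\mathrm{Tr}_2M_s=\mathrm{Tr}_2M_s'=I/d$.

We have $H(M_0)=0$ and $H(M_{t_0})\le2\log d$. So there is $t<t_0$ with
$$H(M_{t+1})-H(M_t)\le h:=2(\log d)/t_0 .$$
Apply Lemma 7 to $\rho=\{U(g_{t+1})\otimes I\}M_t\{U(g_{t+1})\otimes I\}^*$. Its mean is $M_{t+1}$ and its entropy is $H(M_t)$. Considering the outcomes of $g_{t+1}$ separately gives
$$\|M_t^{1/2}-M_{t+1}^{1/2}\|_{\mathrm F}^2\le2h,\qquad\frac1L\sum_l\|\mathbf U_lM_t^{1/2}\mathbf U_l^*-M_{t+1}^{1/2}\|_{\mathrm F}^2\le4h .$$
Consequently,
$$\frac1L\sum_l\|\mathbf U_lM_t^{1/2}-M_t^{1/2}\mathbf U_l\|_{\mathrm F}^2\le12h.\tag{6}$$

**Step 4: aligning the two families of vectors.** If $\omega,\omega'$ are independent copies of $\omega_{t+1}$, then $\omega^{-1}\omega'$ is distributed as $\omega_{2t+2}$. Also $u(\omega)^*u(\omega')=\mathrm{tr}_dU(\omega^{-1}\omega')$. By Lemma 6 and (5), there is a unitary $\Omega$ with
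$$\mathbb E|u(\omega_{t+1})-\Omega v(\omega_{t+1})|^2\le\zeta:=6d(dk)^{-10}.$$
Write $\eta(\omega)=\Omega^*u(\omega)-v(\omega)$. Conditioning on $g_{t+1}$ gives
$$\mathbb E|\eta(\omega_t)|^2\le2\zeta,\qquad\frac1L\sum_l\mathbb E|\eta(\gamma_l^{-1}\omega_t)|^2\le4\zeta .$$
Since $(\mathbf U_l\Omega-\Omega\mathbf V_l)^*u(\omega)=\eta(\gamma_l^{-1}\omega)-\mathbf V_l^*\eta(\omega)$, it follows that
$$\frac1L\sum_l\|M_t^{1/2}(\mathbf U_l\Omega-\Omega\mathbf V_l)\|_{\mathrm F}^2\le12\zeta .$$
Set $J=M_t^{1/2}\Omega$. Together with (6), this shows
$$\frac1L\sum_l\|\mathbf U_lJ-J\mathbf V_l\|_{\mathrm F}^2\le24(h+\zeta).\tag{7}$$
Moreover, $JJ^*=M_t$ and $\|J^*J-M_t'\|_1\le2\,\mathbb E|\eta(\omega_t)|\le3\sqrt\zeta$.

**Step 5: the coupling.** Write $J=d^{-1/2}\sum_{a,b}R_{ab}\otimes E_{ab}$. Then $\sum R_{ab}R_{ab}^*=d\,\mathrm{Tr}_2(JJ^*)=I$. The matrix $N=\sum R_{ab}^*R_{ab}=d\,\mathrm{Tr}_2(J^*J)$ has $\mathrm{tr}_dN=1$. Since the partial trace contracts the nuclear norm, $\|N-I\|\le\theta:=3d\sqrt\zeta$.

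For $x,y\in[-1,1]$ we have $|x-y|\le2|e^{\mathrm ix}-e^{\mathrm iy}|$. In eigenbases of $A_l$ and $B_l$, this gives $\|A_lS-SB_l\|_2\le2\|U_lS-SV_l\|_2$ for every $S$. So (7) implies $\sum\mathcal D(R_{ab})^2\le96(h+\zeta)$.

To correct the second marginal, let $Q=I-N/(1+\theta)\succeq0$. Then $\mathrm{tr}_dQ=\theta/(1+\theta)$, and the matrices
$$(1+\theta)^{-1/2}R_{ab}\quad\text{and}\quad d^{-1/2}E_{ab}Q^{1/2},\qquad1\le a,b\le d,$$
together form a coupling. Its cost is at most $96(h+\zeta)+4\theta\le C\Lambda^2/k^2$. If $A$ and $B$ are real, replacing each matrix by its real and imaginary parts gives a real coupling with the same cost. ∎

## B Proof of Theorem 2

### B.1 Additional notation

We attach to each matrix $F$ a *type* $(G,G')$, where $G,G'\in\{A,B\}$. We write $\delta_lF=G_lF-FG'_l$ and $\mathcal D(F)^2=L^{-1}\sum_l\|\delta_lF\|_2^2$. The default type is $(A,B)$.

Taking the adjoint reverses the type and preserves $\mathcal D$. When adjacent types match, $\delta_l(FF')=(\delta_lF)F'+F\,\delta_lF'$. Define
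$$\mathcal C(F)=\|F\|_2\,\mathcal D(F).$$
By the Cauchy–Schwarz inequality, a coupling with $\sum_i\mathcal D(R_i)^2\le\epsilon^2$ has $\sum_i\mathcal C(R_i)\le\epsilon$.

For a matrix $T$ with singular values $s_1,\dots,s_d$, define its *defect* by
$$m(T)=\frac1d\sum_i\min\{1,2/s_i\}\in(0,1].$$

### B.2 Auxiliary results

**Lemma 8.** Let $T=P\,\mathrm{diag}(s)\,Q^*$ be a singular value decomposition. Let $h:[0,\infty)\to\mathbb R$ be $\ell$-Lipschitz, and write $h(s)=\mathrm{diag}\{h(s_i)\}$.

(a) If $h(0)=0$, then $\mathcal D(Ph(s)Q^*)\le\ell\,\mathcal D(T)$.

(b) The matrices $Ph(s)P^*$ and $Qh(s)Q^*$, of types $(A,A)$ and $(B,B)$, both have $\mathcal D\le\sqrt2\,\ell\,\mathcal D(T)$.

*Proof.* Let $\mathbf T=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}$. Computing in an eigenbasis of $\mathbf T$ shows that
$$\|[A_l\oplus B_l,f(\mathbf T)]\|_{\mathrm F}\le\ell\,\|[A_l\oplus B_l,\mathbf T]\|_{\mathrm F}$$
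for every $\ell$-Lipschitz $f$. Take $f$ to be the odd extension of $h$ for (a), and the even extension for (b). ∎

In the next lemma, $(S_j)$ plays the role of a partial matching, and $a,b$ describe what is left unmatched.

**Lemma 9.** Let $(R_i)$ be a coupling. Let $(S_j)$ be a finite family, and let $a,b\succeq0$ have types $(A,A)$ and $(B,B)$. Suppose that
$$a^2+\sum_jS_jS_j^*=I,\qquad b^2+\sum_jS_j^*S_j=I .$$
Consider the products
$$V=a\,R_{i_0}S_{j_1}^*R_{i_1}\cdots S_{j_r}^*R_{i_r}\,b,$$
indexed by all $r\ge0$ and all index sequences. Then $\sum VV^*\preceq a^2$, $\sum V^*V\preceq b^2$ and $\sum\|V\|_2^2=\|b\|_2^2$. Moreover,
$$\sum\mathcal C(V)\le\mathcal C(a)+\mathcal C(b)+\sum_i\mathcal C(R_i)+\sum_j\mathcal C(S_j).$$

*Proof.* The positive map $\Theta(X)=\sum_{i,j}S_j^*R_iXR_i^*S_j$ satisfies $\Theta(I)=I-b^2$. Hence
$$\sum_{r<N}\Theta^r(b^2)=I-\Theta^N(I)\preceq I\quad\text{for every }N.\tag{8}$$
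So the suffixes $Y=S_{j_1}^*R_{i_1}\cdots S_{j_r}^*R_{i_r}b$, $r\ge0$, satisfy $\sum YY^*\preceq I$. The suffixes $R_iY$ satisfy the same bound, because $\sum_iR_iR_i^*=I$.

Symmetrically, the prefixes $X=aR_{i_0}S_{j_1}^*\cdots R_{i_{r-1}}S_{j_r}^*$ satisfy $\sum X^*X\preceq I$, and so do the prefixes $XR_i$. This proves the two matrix inequalities.

For fixed $r$, substituting $a^2=I-\sum_jS_jS_j^*$ gives
$$\sum\|V\|_2^2=\mathrm{tr}_d\,\Theta^r(b^2)-\mathrm{tr}_d\,\Theta^{r+1}(b^2).$$
By (8), $\Theta^r(b^2)\to0$. Summing over $r$ therefore gives $\|b\|_2^2$.

For the last claim, the product rule bounds $\mathcal D(V)$ by a sum over the positions in $V$. A position is a factorization $V=XFY$, where $F$ is one of $a$, $b$, $R_i$, $S_j^*$. It contributes
$$\mathcal D_{X,F,Y}=\Big\{\frac1L\sum_l\|X(\delta_lF)Y\|_2^2\Big\}^{1/2}.$$
Fix the factor $F$, and sum over all prefixes $X$ that can precede it and all suffixes $Y$ that can follow it. An empty prefix or suffix is $I$. The bounds above give
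$$\sum_{X,Y}\|XFY\|_2^2\le\|F\|_2^2,\qquad\sum_{X,Y}\mathcal D_{X,F,Y}^2\le\mathcal D(F)^2 .$$
By the Cauchy–Schwarz inequality, $\sum_{X,Y}\|XFY\|_2\,\mathcal D_{X,F,Y}\le\mathcal C(F)$. Summing over $F$ completes the proof. ∎

**Lemma 10.** Suppose that $\mathrm{dist}_{\rm c}(A,B)\le\epsilon$ with $\epsilon>0$. For every $T$ there is $T'$ with
$$m(T')\le(1-c)\,m(T),\qquad\mathcal D(T')^2\le C\{\mathcal D(T)^2+\epsilon^2/m(T)\}.$$

*Proof.* Write $m=m(T)$ and $T=P\,\mathrm{diag}(s)\,Q^*$.

**Step 1: a dyadic decomposition.** Define functions $h_0,h_1,\dots$ on $[0,\infty)$ as follows. On $[0,1]$, let $h_0=1$. On $[2^j,2^{j+1}]$, let
$$h_j(x)=\cos\{\tfrac\pi2(2^{-j}x-1)\},\qquad h_{j+1}(x)=\sin\{\tfrac\pi2(2^{-j}x-1)\}.$$
All other values are zero. Then $\sum_jh_j^2=1$, and $h_j$ is $\pi2^{-j}$-Lipschitz and vanishes beyond $2^{j+1}$. Put
$$a=Ph_0(s)P^*,\qquad b=Qh_0(s)Q^*,\qquad S_j=Ph_j(s)Q^*\quad(j\ge1).$$
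Only finitely many $S_j$ are non-zero, and the hypotheses of Lemma 9 hold.

The fraction of singular values that are at most $2^{j+1}$ is at most $2^jm$. Lemma 8 therefore gives $\mathcal C(S_j)\le\pi2^{-j/2}\sqrt m\,\mathcal D(T)$, and similarly $\mathcal C(a)+\mathcal C(b)\le C\sqrt m\,\mathcal D(T)$. Using an optimal coupling, the products of Lemma 9 satisfy
$$\sum\mathcal C(V)\le\chi:=\epsilon+C\sqrt m\,\mathcal D(T).\tag{9}$$

Let $\mu=\|b\|_2^2$, and let $\nu$ be the fraction of singular values that are at most $2$. Then $\mu\le\nu\le m$.

If $\mu<m/2$, the singular values above $1$ contribute at least half of $m$. Multiplying them by $4$ at least halves their contribution, so $T'=4T$ works. We assume from now on that $\mu\ge m/2$.

**Step 2: a random perturbation.** By (9), the products with $\mathcal D(V)>(2\chi/\mu)\|V\|_2$ have $\sum\|V\|_2^2\le\mu/2$. Among the others, choose finitely many with $\sum\|V\|_2^2\ge\mu/3$. Let $G$ be their linear combination with independent standard real Gaussian coefficients. Then
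$$\mathbb E\|G\|_2^2\ge\mu/3\ge\nu/6,\qquad\mathbb E\,\mathcal D(G)^2\le4\chi^2/\mu\le8\chi^2/m .$$
With sums over the chosen products, Wick's formula gives
$$\mathbb E\,\mathrm{tr}_d(G^*G)^2=\mathrm{tr}_d\Big(\sum V^*V\Big)^2+\mathrm{tr}_d\Big(\sum VV^*\Big)^2+\sum_{V,V'}\mathrm{tr}_d(V^*V')^2 .$$
The last sum is at most $\sum_{V,V'}\|V^*V'\|_2^2=\mathrm{tr}_d(\sum VV^*)^2$ in absolute value. Both $\sum V^*V$ and $\sum VV^*$ are at most $I$ and have normalized trace at most $\mu$. Hence $\mathbb E\,\mathrm{tr}_d(G^*G)^2\le3\mu$.

**Step 3: the new defect.** Each product begins with $a$ and ends with $b$. In the bases $P$ and $Q$, the matrix $G$ is therefore supported on the block of singular values that are at most $2$. The other singular values of $T+G$ are those of $T$.

Let $s'$ be a uniformly chosen singular value of this block of $T+G$. By Step 2 and the triangle inequality for the Schatten 4-norm,
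$$\mathbb Es'^2\ge1/6,\qquad\mathbb Es'^4\le8(16+3)=152 .$$
The Cauchy–Schwarz inequality gives $\mathbb P\{s'\ge1/4\}\ge p_0:=(1/6-1/16)^2/152$.

Take $T'=16(T+G)$. A singular value $s'\ge1/4$ now has $\min\{1,2/(16s')\}\le1/2$, so
$$\mathbb E\,m(T')\le(1-p_0/2)\nu+(m-\nu)/16\le(1-p_0/2)m .$$
Also $\mathbb E\,\mathcal D(T')^2\le E:=C\{\mathcal D(T)^2+\epsilon^2/m\}$. Some outcome therefore satisfies
$$\frac{m(T')}m+\frac{p_0}4\cdot\frac{\mathcal D(T')^2}E\le1-\frac{p_0}4 ,$$
which gives both claims. ∎

### B.3 Proof of Theorem 2

We may assume that $\mathrm{dist}_{\rm c}(A,B)<1$. Take $\epsilon\in(\mathrm{dist}_{\rm c}(A,B),1)$ and $\theta\in(0,1)$.

Start from $T=0$ and apply Lemma 10 until $m(T)\le\theta$. This takes at most $1+C\log(1/\theta)$ steps. In each step, $\mathcal D(T)^2+\epsilon^2/\theta$ grows by at most a constant factor. Hence the final matrix satisfies $\mathcal D(T)\le C_1\theta^{-C_1}\epsilon$ for an absolute constant $C_1$.

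Write $T=P\,\mathrm{diag}(s)\,Q^*$. Let $O=PQ^*$ and $T_1=P\,\mathrm{diag}(\min\{s_i,1\})\,Q^*$. Then $\|O-T_1\|_2^2\le m(T)\le\theta$, and Lemma 8 gives $\mathcal D(T_1)\le\mathcal D(T)$. Thus
$$\mathcal D(O)\le C_1\theta^{-C_1}\epsilon+2\sqrt\theta .$$
Choose $\theta=\epsilon^{2/(2C_1+1)}$, and let $\epsilon$ decrease to $\mathrm{dist}_{\rm c}(A,B)$. ∎

## C Proof of Theorem 3

### C.1 Auxiliary results

We use three known facts.

(a) For all large $m_0$ there is a cubic graph, not necessarily connected, with between $m_0/2$ and $m_0$ vertices and girth at least $c\log m_0$. This follows by taking disjoint copies of the graphs of Erdős and Sachs (1963).

(b) Every cubic graph has edge signs $s_{uv}$ whose signed adjacency matrix has largest eigenvalue at most $2\sqrt2$ (Marcus et al., 2015). For these signs and all real $z$,
$$\sum_{uv}(z_u-s_{uv}z_v)^2\ge(3-2\sqrt2)\sum_uz_u^2.\tag{10}$$

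(c) The group $\mathrm{GL}_3(\mathbb Z)$ has property (T) (Bekka et al., 2008). Thus, for a fixed finite generating set, in any orthogonal representation without invariant vectors, some generator moves each vector by at least a constant multiple of its norm.

Fix involutions that generate $\mathrm{GL}_3(\mathbb Z)$, and let $q_0$ be their number. For a prime $p$, the group acts 2-transitively on the projective plane over $\mathbb F_p$. Its representation on the functions with sum zero has dimension $f=p^2+p$, and only scalar matrices commute with it. The generators act by symmetric orthogonal matrices $H_1,\dots,H_{q_0}$. Applying (c) to conjugation on traceless matrices gives
$$\sum_i\|H_iS-SH_i\|_{\mathrm F}^2\ge c\,\|S-f^{-1}(\mathrm{tr}\,S)I\|_{\mathrm F}^2\qquad\text{for all }S\in\mathbb R^{f\times f}.\tag{11}$$

### C.2 The construction

Let $d\ge C$, let $1\le\ell\le\sqrt d$ be an integer, and put $q=q_0+2$. Choose $p$ so that $f$ is of order $\log d$ and is large enough for $\{\pm1\}^f$ to contain $d$ vectors at pairwise Hamming distance at least $f/4$. This is possible by Bertrand's postulate and the Gilbert–Varshamov bound.

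Take a signed cubic graph from (a) and (b), with $m_0=\lfloor(d-1)/(2q\ell f)\rfloor$. Replace each edge by a path of $\ell$ edges, one of which carries the sign while the others are positive. Call the resulting signed graph $\mathcal G$. Let $M$ be its number of vertices and $g$ its girth, and put $d_0=qMf$. Then $M$ is of order $m_0\ell$, and
$$cd\le d_0\le d-1,\qquad g\ge c_1\ell\log d\tag{12}$$
for an absolute constant $c_1>0$.

Let $N$ and $N'$ be the unsigned and signed adjacency matrices of $\mathcal G$, divided by $3$. Give each vertex $x$ a different one of the sign vectors above, written as a diagonal matrix $J_x$. On $\mathbb R^M\otimes\mathbb R^f$, define
$$F_1=N\otimes I,\qquad F_2=\bigoplus_xJ_x,\qquad F_{2+i}=I\otimes H_i .$$
Let $\mathsf P$ be the adjacency matrix of a path on $q$ vertices. Set
$$A_1=\mathrm{diag}(1/q,2/q,\dots,1)\otimes I,\qquad A_2=\frac13\Big(\bigoplus_{j=1}^qF_j+\mathsf P\otimes I\Big),$$
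and pad both matrices with zeros to size $d$. Define $B_1,B_2$ in the same way, with $N'$ in place of $N$. For $L>2$, repeat the two layers alternately. This changes $\mathcal D$ by at most a constant factor.

Each coordinate $u\le d_0$ lies over a vertex $x(u)$ of $\mathcal G$. The entry $A_l(u,v)$ vanishes unless $x(u)$ and $x(v)$ are equal or adjacent. In those cases, with the convention $s_{xx}=1$,
$$B_l(u,v)=s_{x(u)x(v)}A_l(u,v).\tag{13}$$

**Lemma 11.** These contraction tuples satisfy $\mathrm{dist}_{\rm c}(A,B)\ge c/\ell$ and $\mathrm{dist}(A,B)\ge c/\sqrt\ell$.

*Proof.* **Step 1: two inequalities on $\mathcal G$.** For $z\in\mathbb R^M$, let $\mathcal Q(z)=\sum_{xy}(z_x-s_{xy}z_y)^2$, summed over the edges of $\mathcal G$.

The Cauchy–Schwarz inequality along each path, together with (10), gives $\sum_uz_u^2\le C\ell\,\mathcal Q(z)$, where $u$ runs over the vertices of the cubic graph. On a path starting at $u$, each $z_x^2$ is at most $2z_u^2$ plus $2\ell$ times the contribution of that path to $\mathcal Q$. Summing gives
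$$\sum_xz_x^2\le C\ell^2\,\mathcal Q(z).\tag{14}$$

Let $\bar z\in\{\pm1\}^M$ be the vector of signs of $z$. If $\bar z_u\ne s_{uv}\bar z_v$, the path from $u$ to $v$ contributes at least $4$ to $\mathcal Q(\bar z)$. So (10) gives $\mathcal Q(\bar z)\ge cM/\ell$. Since all degrees are at most $3$,
$$\mathcal Q(z)+\sum_x(|z_x|-1)^2\ge cM/\ell.\tag{15}$$

**Step 2: approximate intertwiners are nearly diagonal.** Take any $S\in\mathbb R^{d\times d}$, and let $e=\mathcal D(S)$. We modify $S$ four times. Each modification is $O(e)$ in $\|\cdot\|_2$, so $\mathcal D$ remains $O(e)$ throughout.

1. The distinct eigenvalues of $A_1=B_1$ are at least $1/q$ apart. We may therefore delete the off-diagonal blocks. This leaves $S_1\oplus\dots\oplus S_q\oplus S_0$, where $S_0$ acts on the padding.
2. The $(j,j+1)$ block of $A_2S-SB_2$ is now $(S_{j+1}-S_j)/3$. We may therefore replace $S_2,\dots,S_q$ by $S_1$.
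3. By (11) and the diagonal blocks with $j\ge3$, we may replace $S_1$ by $(z_{xy})\otimes I$ for scalars $z_{xy}$.
4. The diagonal block with $j=2$ now consists of the matrices $z_{xy}(J_x-J_y)/3$. Since $\|J_x-J_y\|_{\mathrm F}^2\ge f$ for $x\ne y$, we may delete the off-diagonal $z_{xy}$.

The diagonal block with $j=1$ is now $\frac13\{N\,\mathrm{diag}(z)-\mathrm{diag}(z)N'\}\otimes I$. Its squared Frobenius norm is $2f\mathcal Q(z)/81$. We have found $z\in\mathbb R^M$ and $S_0$ with
$$\big\|S-\{I\otimes\mathrm{diag}(z)\otimes I\}\oplus S_0\big\|_2\le Ce,\qquad\mathcal Q(z)\le CMe^2.\tag{16}$$

**Step 3: the distances.** Let $\Pi$ be the projection onto the first $d_0$ coordinates. By (14) and (16), $\|\Pi S\|_2^2\le C\ell^2\mathcal D(S)^2$ for every $S$. Summing over a coupling gives $d_0/d\le C\ell^2\,\mathrm{dist}_{\rm c}(A,B)^2$.

If $S$ is orthogonal, all its singular values equal one. The vector of singular values is 1-Lipschitz in the Frobenius norm, so (16) gives $\sum_x(|z_x|-1)^2\le CMe^2$. Then (15) gives $e^2\ge c/\ell$. ∎

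### C.3 Proof of Theorem 3

Take $\ell=\lfloor k/(c_1\log d)\rfloor+1$. For large $d$ this is at most $\sqrt d$, and $g>k$ by (12).

The trace of a word of length at most $k$ is a sum over closed walks on the coordinates. Each walk projects to a closed walk in $\mathcal G$ with at most $k$ steps. Such a walk stays in a tree, so it uses every edge an even number of times. By (13), the signs cancel and the traces agree. Lemma 11 gives the two lower bounds. ∎

## D Proofs of Theorems 4 and 5

### D.1 Auxiliary results

Identity (1) does not cover words of length one or two. The next lemma removes the need for them.

**Lemma 12.** Let $A,B$ be contraction tuples with $\mathrm{dist}(A,B)\ge\kappa>0$, and let $k$ be as in Theorem 4. Some word with $3\le|w|\le k$ satisfies $|\mathrm{tr}_d\,w(A)-\mathrm{tr}_d\,w(B)|>e^{-k}$.

*Proof.* Let $r=\lceil8/\kappa^2\rceil$ and $p(x)=x\{1-(1-x^2)^r\}$. On $[-1,1]$ we have $|p|\le1$ and $|p(x)-x|\le(2r)^{-1/2}\le\kappa/4$. So the contraction tuples $(p(A_l))_l$ and $(p(B_l))_l$ are at distance at least $\kappa/2$.

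By Theorem 1, their normalized traces differ by more than $e^{-k_0}$ on some word of length at most $k_0=\lceil(C/\kappa)^C\log d\rceil$. When $L=1$, (3) allows us to drop the factor $\log d$.

The polynomial $p$ is divisible by $x^3$ and has degree $2r+1$. Its coefficients have total absolute value at most $2^r$. Expanding the word, we find a word in $A$ and $B$ of length between $3$ and $(2r+1)k_0$ whose normalized traces differ by more than
$$e^{-k_0}2^{-rk_0}\ge e^{-(2r+1)k_0}.$$
With a large enough constant in the definition of $k$, we have $(2r+1)k_0\le k$. ∎

### D.2 Proof of Theorem 4

By Hoeffding's inequality, an average of $N$ independent variables in $[-1,1]$ deviates from its mean by more than $\sqrt{2x/N}$ with probability at most $2e^{-x}$. Apply this to both averages in each $\widehat D_{s,t}(w)$, with $x=\log\{(2L)^{|w|}t^3/\alpha\}$. The total failure probability is at most
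$$4\alpha\sum_{t\ge2}t^{-2}\sum_{j\ge3}2^{-j}\le\alpha .$$
On the complementary event, each difference of averages is within $\tau_{s,t}(w)$ of its mean. So no alarm is raised under Assumption 1, and none is raised up to time $\Delta$ under Assumption 2.

Under Assumption 2, apply Lemma 12 to $K/\lambda$ and $K'/\lambda$. By (1) and $\lambda\le1$, there is a word with $3\le|w|\le k\le n/2$ for which the mean of $Z_w$ changes by at least $(\lambda/e)^k$. Since $D\le\Delta$ and $k\ge3$,
$$\tau_{\Delta,\Delta+D}(w)\le4\sqrt{\frac{k\log(2L\Delta/\alpha)}D}\le4\sqrt k\,\Big(\frac\lambda8\Big)^k<\frac12\Big(\frac\lambda e\Big)^k .$$
On the same event, $\widehat D_{\Delta,\Delta+D}(w)$ therefore exceeds its threshold. ∎

### D.3 Proof of Theorem 5

**Step 1: the models.** Use the construction of Appendix C.2 with $\ell=\lfloor c_2\kappa_0^{-2}\rfloor$. The constant $c_2$ is chosen so that Lemma 11 gives $\mathrm{dist}(A,B)\ge\kappa_0$, and $\ell\ge1$ because $\kappa_0$ is small. By (12), $g\ge c\kappa_0^{-2}\log d$ and $M\ge cd/\log d$.

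Let $\mathcal F$ be the law of $e_d+\sigma e_u$, where $\sigma$ is a uniform sign and $u$ is an independent uniform element of $\{1,\dots,d_0\}$. Set
$$W_l=\tfrac12(E_{dd}+A_l),\qquad W_l'=\tfrac12(E_{dd}+B_l).$$
The edge probabilities are $\{1+\sigma_i\sigma_jA_l(u_i,u_j)\}/2\in[0,1]$, and likewise for $B$. These are stochastic block models with $2d_0$ equally likely communities.

The covariance of $\mathcal F$ is $\Pi/d_0$. Hence $K=A/(2d_0)$ and $K'=B/(2d_0)$. As $\|A_1\|=1$, we have $\lambda=1/(2d_0)\ge1/(2d)$ and $\kappa\ge\kappa_0$.

**Step 2: one network.** Condition on $u_1,\dots,u_n$, and suppose that the vertices $x(u_i)$ induce a forest in $\mathcal G$. There are then signs $z_x$ with $s_{xy}=z_xz_y$ on all the induced edges. Replacing $\sigma_i$ by $\sigma_iz_{x(u_i)}$ preserves the law of the signs. By (13), it turns the edge probabilities of one model into those of the other.

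So the total variation distance between the two network distributions is at most the probability that every vertex of some cycle of $\mathcal G$ is sampled. This probability is zero if $n<g$. In that case $\mathbb P_\Delta=\mathbb P_\infty$, which proves (i).

There are at most $M3^j$ cycles of length $j$, and each is fully sampled with probability at most $(n/M)^j$. If $n\le d^{1-\beta}$ and $d$ is large, then $3n/M\le d^{-\beta/2}$. The total variation distance is then at most
$$\sum_{j\ge g}M(3n/M)^j\le2d^{1-\beta g/2}\le\exp(-c\beta\kappa_0^{-2}\log^2d).$$

**Step 3: the delay.** The event $\{\widehat\Delta\le\Delta+D\}$ depends on $\Delta+D$ independent networks. Only $D$ of them have different laws under $\mathbb P_\Delta$ and $\mathbb P_\infty$. Its probabilities under the two laws therefore differ by at most $D$ times the bound in Step 2. Its probability under $\mathbb P_\infty$ is at most $\alpha$, which proves (ii). ∎
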